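\documentclass[draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ee}{\varepsilon}
\newcommand{\Om}{\widetilde{\Omega}_{\phi}}
\newcommand{\Gm}{\widetilde{G}_{\phi}}
\newcommand{\La}{\Lambda_{\phi}}

\begin{document}

\title{Halfspace depth and the dual functional Orlicz affine surface area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou and Ye defined the dual functional Orlicz affine and geominimal surface areas of a measure by an optimization problem for the $f$-divergence, and showed that Gaussian measures are extremal. We find the opposite extreme of the affine surface area. For Orlicz functions with a finite limit at zero, it is an explicit function of the halfspace depth of the origin. This bound is independent of the dimension and sharp in every dimension. If the Orlicz function is H\"older continuous at zero and the measure on $\R^n$ is centered and log-concave, the two surface areas coincide and differ from the bound by $\exp(-\delta+O(n^{3/4}\log^2n))$, where $\delta$ is an entropy deficit defined through moment measures. The proof rests on a Blaschke-Santal\'o inequality for large subsets, which is sharp up to the same error in the exponent.
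\end{abstract}

\begin{IEEEkeywords}
affine surface area, Blaschke-Santal\'o inequality, the $f$-divergence, geominimal surface area, halfspace depth, moment measure, reverse affine isoperimetric inequality.
\end{IEEEkeywords}

\section{Introduction}

Let $P$ be a probability measure on $\R^n$ with density $p$. Throughout, $\phi:(0,\infty)\to\R$ is decreasing and strictly convex, and $\phi(0)\in(-\infty,\infty]$ denotes its limit at zero. For an integrable function $r\ge0$, the $f$-divergence \cite{AS, Cs} generated by $\phi$ is
$$D_\phi(r,P)=\int_{\{p>0\}}\phi\Big(\frac rp\Big)\,p\,dx .$$
The polar and the normalized volume product of a nonnegative function $f$ are
$$f^\circ(y)=\inf_{x\in\R^n}\frac{e^{-\langle x,y\rangle}}{f(x)},\qquad v(f)=\frac1{(2\pi)^n}\int f\int f^\circ .$$
Let $\cR$ be the set of measurable $r\ge0$ with $\int r\le1$ and $\int r^\circ=(2\pi)^n$. Up to a normalization explained in Subsection \ref{normal}, the dual functional Orlicz affine surface area of Hou and Ye \cite{HY} is
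$$\Om(P)=\inf_{r\in\cR}D_\phi(r,P).$$
The geominimal surface area $\Gm(P)$ is the same infimum over log-concave $r\in\cR$. These are functional versions of invariants of star bodies studied in \cite{Ye}; see \cite{CY} for the primal theory. Hou and Ye proved that $\Om(P)\ge\phi(1)$, with equality for centered Gaussian measures, and that $\Om(P)\le\phi(v(p))$ if $v(p)\le1$. For product measures $v(p)$ is typically exponentially small in $n$, and the upper bound then tends to the trivial value $\phi(0)$. This leads to two questions. How large can $\Om(P)$ be, and what property of $P$ does it measure?

The answers involve two notions that do not appear in the definition. The first is Tukey's halfspace depth of the origin \cite{Tu, NSW},
$$d(P)=\min_{|e|=1}P\big(\{x:\langle x,e\rangle\le0\}\big)\in[0,1/2].$$
A link between depth and polarity was found by Meyer and Werner \cite{MW}. They showed that if every halfspace containing the origin holds at least a fraction $\eta\le1/2$ of a convex body $A$, then
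\begin{equation}\label{mw}
|A|\,|A^\circ|\le\frac{|B_2^n|^2}{4\eta(1-\eta)} ,
\end{equation}
where $|\cdot|$ denotes volume and $B_2^n$ the Euclidean unit ball. Related inequalities for a single hyperplane are due to Meyer and Pajor \cite{MP} and, for functions, to Lehec \cite{Le}.

The second notion is that of a moment measure. Let $P$ be log-concave and centered, that is, with barycenter at the origin. Cordero-Erausquin and Klartag \cite{CK} proved that there is an essentially continuous convex function $\varphi$, unique up to translation, such that $\nu_P=e^{-\varphi}dx$ is a probability measure and $\nabla\varphi$ pushes $\nu_P$ forward to $P$. For uniform measures on convex bodies this is the toric K\"ahler-Einstein equation; see \cite{BB}. With $h$ the differential entropy, put
$$\delta(P)=n\log(2\pi e)-h(P)-h(\nu_P).$$
Its nonnegativity is an entropic form of the Blaschke-Santal\'o inequality; compare \cite{Fa}.

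In this paper the two questions are answered in terms of $d(P)$, $\delta(P)$ and
$$\La(d)=d\,\phi(0)+(1-d)\,\phi\Big(\frac1{1-d}\Big),\qquad 0\le d<1 .$$
Suppose that $\phi(0)<\infty$. Section \ref{reverse} shows that $\Om(P)\le\La(d(P))$ for every $P$. This bound is sharp in each dimension, and it is an asymptotic equality, as $n\to\infty$, for all uniform measures. The same section shows that a log-concave $P$ satisfies $\Om(P)=\Gm(P)$ exactly when $v(p)\le1$. Our main result, Theorem \ref{main}, states that if $\phi$ is H\"older continuous at zero and $P$ is centered and log-concave, then
$$\Om(P)=\Gm(P)=\La(d(P))-\exp\big(-\delta(P)+O(n^{3/4}\log^2n)\big).$$
This determines the exponential order of the correction whenever $\delta(P)$ dominates the error term, as it does for powers of any centered non-Gaussian log-concave measure. The key step, in Section \ref{large}, is a two-sided estimate for the largest volume product of $p1_A$ when $P(A)\ge1-d(P)+\eta$ and $0<\eta\le1/4$. For large convex subsets of a centered convex body, it improves (\ref{mw}) by the factor $e^{-\delta}$, up to the same error, and shows that this factor is the right one.

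\section{The optimization problem and polar functions}

\subsection{Normalization}\label{normal}

In \cite[Section V]{HY}, the surface area of a finite measure $mP$ is the infimum of the divergence of $(2\pi)^{-n/2}(\int q^\circ)\,q$ from $mP$, over all $q$ with $v(q)\le1$. The Orlicz function $\phi_0$ is positive, decreasing and strictly convex. For positive, increasing and strictly concave $\phi_0$, a supremum is taken instead. The substitution $r=(2\pi)^{-n}(\int q^\circ)\,q$ turns these quantities into
$$\pm\, m\,\Om(P),\qquad \phi(t)=\pm\,\phi_0\big((2\pi)^{n/2}t/m\big),$$
with the minus sign in the concave case. In that case $\phi(0)$ is automatically finite.

Both $p$ and $r$ are positive in \cite{HY}. We allow zeros in order to include convex bodies. For positive $p$ our results hold under either convention, because the competitors in our upper bounds are then positive. Finally, $\Om$, $\Gm$, $v$, $d$ and $\delta$ are unchanged when $P$ is replaced by an invertible linear image.

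\subsection{Polar functions}

Polarity reverses order and satisfies $(af)^\circ=f^\circ/a$, $f\le f^{\circ\circ}$ and $f^{\circ\circ\circ}=f^\circ$. The functional Blaschke-Santal\'o inequality \cite{Ba, AKM, Le} states that $v(f)\le1$ if $f$ or $f^\circ$ is centered. For log-concave $F$, define
$$\mm(F)=(2\pi)^n\Big/\inf_{z\in\R^n}\int F^\circ(y)\,e^{\langle z,y\rangle}dy ,\qquad \mm(0)=0.$$
Then $\mm(aF)=a\,\mm(F)$. If $F^\circ$ is centered, the infimum is attained at $z=0$ by Jensen's inequality, and hence $\int F\le\mm(F)$. The first lemma records the usual recentering of the polar.

\begin{lem}\label{tilt}
Let $r\ge0$ and $0<\int r^\circ<\infty$. There are $\theta\in\R^n$ and a log-concave $F$ with centered polar such that
$$r(x)\le r^{\circ\circ}(x)=F(x)e^{\langle\theta,x\rangle},\qquad 0<\int F\le\mm(F)=\frac{(2\pi)^n}{\int r^\circ}.$$
\end{lem}

\begin{proof}
Let $-\theta$ be the barycenter of $r^\circ$, and put $F=r^{\circ\circ}e^{-\langle\theta,\cdot\rangle}$. Then $F^\circ(y)=r^\circ(y-\theta)$. As an integrable log-concave function of positive mass, $r^\circ$ decays exponentially. Hence $F$ is positive near the origin.
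\end{proof}

Write $\gamma_s$ for the centered Gaussian density with covariance $sI$.

\begin{lem}\label{relax}
Let $r\ge0$, $0<\int r\le1$ and $\int r^\circ\ge(2\pi)^n$. For each $\epsilon\in(0,1)$ there is a positive $r_\epsilon\in\cR$ with $r_\epsilon\ge(1-\epsilon)r$. Consequently, if $\phi(0)<\infty$ and $A$ is a set with $P(A)>0$ and $v(p1_A)\ge1$, then $\Om(P)\le\La(1-P(A))$.
\end{lem}

\begin{proof}
For $0<a\le\epsilon$ and $s>0$, the function $\max\{(1-\epsilon)r,\,a\gamma_s\}$ has integral at most $1$. Its polar is
$$\min\big\{r^\circ(y)/(1-\epsilon),\ a^{-1}(2\pi s)^{n/2}e^{-s|y|^2/2}\big\}.$$
The integral of the polar is continuous in $(a,s)$. It exceeds $(2\pi)^n$ for small $a$. It tends to $0$ as $s\to\infty$, because $r^\circ$ is locally bounded. So it equals $(2\pi)^n$ for some $(a,s)$.

Monotonicity and convexity of $\phi$ give $D_\phi(r_\epsilon,P)\le(1-\epsilon)D_\phi(r,P)+\epsilon\phi(0)$. For the last claim, take $r=p1_A/P(A)$ and let $\epsilon\to0$.
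\end{proof}

\section{A reverse functional affine isoperimetric inequality}\label{reverse}

\subsection{The inequality and its sharpness}

Fix $d\in[0,1/2]$. Let $\phi'$ be the right derivative of $\phi$, let $\ell$ be the supporting line of $\phi$ at $\lambda=1/(1-d)$ with slope $\phi'(\lambda)$, and put $\Delta=\phi-\ell$. Then $\Delta\ge0$, and $\Delta$ decreases on $[0,\lambda]$. Since $\ell$ is decreasing, every $r\in\cR$ satisfies
\begin{equation}\label{tangent}
D_\phi(r,P)\ge\ell(1)+\int\Delta(r/p)\,dP .
\end{equation}

Suppose that $\phi(0)<\infty$. Then
$$\La(d)=\ell(1)+d\,\Delta(0),\qquad \Delta(0)-\Delta(t)\le\phi(0)-\phi(t).$$
The number $\Delta(0)$ is positive and increases with $\lambda\in[1,2]$. It therefore lies between two positive constants $b_1\le b_2$ that depend only on $\phi$. For $d\le d'\le1/2$ we have $\La(d')\ge\ell(1)+d'\Delta(0)$, and so
\begin{equation}\label{slope}
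\La(d')-\La(d)\ge b_1(d'-d).
\end{equation}

\begin{thm}\label{rev}
If $\phi(0)<\infty$, then every probability measure $P$ with a density satisfies
$$\Om(P)\le\La(d(P))\le\frac{\phi(0)+\phi(2)}2 .$$
For every $n\ge1$ and $d\in(0,1/2]$, the supremum of $\Om(P)$ over all $P$ on $\R^n$ with positive density and $d(P)=d$ is $\La(d)$. If $\phi(0)=\infty$, this supremum is infinite.
\end{thm}

\begin{proof}
Choose a unit vector $e$ with $P(\langle x,e\rangle\le0)=d(P)$, and let
$$A_j=\{x:\ \langle x,e\rangle\ge0,\ |x|\le j,\ p(x)\le j\}.$$
For $y=y'+\tau e$ with $y'\perp e$ and $\tau\le0$, one has $(p1_{A_j})^\circ(y)\ge e^{-j|y'|}/j$. Thus $v(p1_{A_j})=\infty$ for large $j$, while $P(A_j)\to1-d(P)$. Lemma \ref{relax} and (\ref{slope}) give the two upper bounds.

Now let $r\in\cR$, take $F$ and $\theta$ from Lemma \ref{tilt}, and put $d=d(P)$. On the set $\{\langle\theta,x\rangle\le0\}$, whose measure is at least $d$, we have $r\le F$. Hence (\ref{tangent}) yields, for $0<\epsilon\le1$,
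\begin{equation}\label{lower}
D_\phi(r,P)\ge\ell(1)+\Delta(\epsilon)\big[d-P(F\ge\epsilon p)\big].
\end{equation}

For an integer $k\ge2$, let $U_k$ be the uniform probability measure on
$$E_k=\big\{x\in[-1/2,1/2]^n:\ \mathrm{dist}(kx_1,\mathbb Z)\le1/(2k)\big\}.$$
Its density is $k1_{E_k}$. Integration along lines parallel to the first axis gives $U_k(A)\le|A|+1/k$ for every convex set $A$. Let $P_k$ have density $p_k=(k-1)1_{E_k}+\gamma_1/k$. If $F$ is log-concave and $\int F\le1$, then $\{F\ge\epsilon(k-1)\}$ is convex and has volume at most $1/(\epsilon(k-1))$. Therefore
$$P_k(F\ge\epsilon p_k)\le\frac1{\epsilon(k-1)}+\frac2k .$$
The same bound holds for each translate of $P_k$. The depth of the origin varies continuously under translation, from $1/2$ towards $0$, so some translate has depth exactly $d$. Apply (\ref{lower}) to these translates, let $k\to\infty$, and then let $\epsilon\to0$. The right hand side tends to $\La(d)$, which is infinite if $\phi(0)=\infty$.
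\end{proof}

In high dimension, every uniform measure is nearly extremal.

\begin{thm}\label{uniform}
Let $\phi(0)<\infty$, and let $P$ be uniform on a measurable set $K\subset\R^n$ with $0<|K|<\infty$. Then
$$0\le\La(d(P))-\Om(P)\le\phi(0)-\phi(n^{-1/4})+b_2\,n^{-1/4}.$$
\end{thm}

\begin{proof}
Let $F$ be as in (\ref{lower}), and let $A$ be the convex set $\{F\ge\epsilon/|K|\}$. Suppose that $|A|>0$, and let $z$ be the Santal\'o point of $A$. From $F\ge\epsilon1_A/|K|$ and the classical Blaschke-Santal\'o inequality,
$$(2\pi)^n\le\int F^\circ(y)e^{\langle z,y\rangle}dy\le\frac{|K|}\epsilon\,n!\,|(A-z)^\circ|\le\frac{|K|\,n!\,|B_2^n|^2}{\epsilon|A|}.$$
Since $n!\,|B_2^n|^2\le(2\pi)^nn^{-1/2}$, we get $P(F\ge\epsilon p)\le|A|/|K|\le n^{-1/2}/\epsilon$. This is also true if $|A|=0$. Now use (\ref{lower}) with $\epsilon=n^{-1/4}$.
\end{proof}

\subsection{Comparison with the geominimal surface area}

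We use a standard continuity property of polarity (see \cite[Lemma 3.2]{AKM} and \cite[Section 2]{CFL}). If log-concave functions $f_k$ converge almost everywhere to a log-concave $f$ with $0<\int f<\infty$, then $\int f_k^\circ\to\int f^\circ$.

\begin{thm}\label{equal}
Let $P$ be log-concave. Then $\Om(P)=\Gm(P)$ if and only if $v(p)\le1$.
\end{thm}

\begin{proof}
Assume that $v(p)\le1$, and let $r\in\cR$ have finite divergence from $P$. We may assume that $r>0$ holds $P$-almost everywhere. This is automatic if $\phi(0)=\infty$, and it follows from Lemma \ref{relax} otherwise. We construct a log-concave competitor that does at least as well as $r$.

Put $\bar r=r^{\circ\circ}$ and $m=\int_{\{p>0\}}\bar r$. For $0<a<\infty$, let
$$Z_a=\int\min\{a\bar r,p\},\qquad f_a=\min\{a\bar r,p\}/Z_a .$$
Put $f_\infty=p$ and, if $m<\infty$, put $f_0=\bar r1_{\{p>0\}}/m$. These are log-concave probability densities, and $v(f_a)$ is continuous in $a$. The ratio $Z_a/a$ is continuous and nonincreasing, with limits $m$ at $0$ and $0$ at $\infty$.

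If $m\le1$ and $v(f_0)\le1$, then $v(f_0)f_0\in\cR$. Since $v(f_0)\ge m$, this function dominates $r$ on $\{p>0\}$, and we are done. If $m\le1$ and $v(f_0)>1$, put $a_0=0$. If $m>1$, choose $a_0>0$ with $Z_{a_0}=a_0$; then $f_{a_0}\le\bar r$, and so $v(f_{a_0})\ge1$.

In the last two cases, $v(f_\infty)\le1$ gives a nonzero $a\in[a_0,\infty]$ with $f=f_a\in\cR$. If $f=p$, we are done. Otherwise $f=\min\{s\bar r,\lambda p\}$ with $s\ge1$ and $\lambda>0$. Wherever $f<\lambda p$, we have $r\le f$. Thus, $P$-almost everywhere,
$$\phi(r/p)-\phi(f/p)\ge\phi'(f/p)\,\frac{r-f}p\ge\phi'(\lambda)\,\frac{r-f}p .$$
The last expression has nonnegative integral against $P$. Hence $D_\phi(f,P)\le D_\phi(r,P)$.

Now assume that $v(p)>1$. Lemma \ref{relax} with $r=p$ gives $\Om(P)=\phi(1)$. Suppose that log-concave $r_k\in\cR$ satisfy $D_\phi(r_k,P)\to\phi(1)$. By (\ref{tangent}) with $\lambda=1$ and strict convexity, $r_k/p\to1$ in $P$-probability. As $\int r_k\le1$, it follows that $r_k\to p$ in $L^1$, and almost everywhere along a subsequence. Then $\int p^\circ=(2\pi)^n$, a contradiction.
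\end{proof}

\section{A Blaschke-Santal\'o inequality for large subsets}\label{large}

In this section $n\ge2$, and $P$ is centered and log-concave. Write $d=d(P)$, $\delta=\delta(P)$ and
$$\ee_n=n^{3/4}\log^2n .$$
Fix $\alpha\in(0,1]$. The letters $C,C_1,C_2$ denote constants that depend only on $\alpha$, and $C$ may change from line to line. By linear invariance, we assume that $P$ is isotropic. Let $X$ have law $P$, and write $p=e^{-V}$ with $V$ lower semicontinuous.

\subsection{Moment measures and log-concave estimates}

Translate $\varphi$ so that $\nu_P$ is centered, and let $*$ denote the Legendre transform. By \cite[Theorem 8]{CK}, the functional $\E u(X)-\log\int e^{-u^*}$ is minimized, among lower semicontinuous convex $u$, by $u=\varphi^*$. Differentiating along $u=a\varphi^*$ at $a=1$ gives $\E\varphi^*(X)=n-h(\nu_P)$. Hence, for all such $u$,
\begin{equation}\label{var}
\E u(X)\ge h(P)+\delta+\log\Big((2\pi)^{-n}\int e^{-u^*}\Big).
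\end{equation}
Moreover, $F_P=(2\pi)^{-n}e^{-\varphi^*}$ has centered polar, and
\begin{equation}\label{opt}
\mm(F_P)=1,\qquad \int p\log(p/F_P)=\delta .
\end{equation}
In particular, $F_P\in\cR$ and $\delta\ge0$. So $\delta$ is the value of the optimization problem for $\phi=-\log$.

The following known results will be used. Here $Z$ is a standard Gaussian vector independent of $X$.
\begin{itemize}
\item[(a)] A centered log-concave probability measure gives mass at least $1/e$ to each halfspace containing the origin. An isotropic log-concave density on $\R$ is at most $1$ \cite[Lemmas 5.4 and 5.5]{LV}.
\item[(b)] If $Y$ has a log-concave density $e^{-W}$ on $\R^n$, then $h(Y)\le\inf W+n$ and $\E\exp(c|W(Y)-h(Y)|/\sqrt n)\le2$, where $c>0$ is absolute \cite{BM1, BM2}.
\item[(c)] The Poincar\'e constant of $X$ is at most $C\log n$ \cite{Kl}. If $Y$ has Poincar\'e constant $C_P$ and $w$ is $C_P^{-1/2}$-Lipschitz, then $\E e^{w(Y)-\E w(Y)}\le3$ \cite{BL}.
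\item[(d)] For every gauge $\|\cdot\|$, symmetric or not, $\E\|Z\|\le C\log n\cdot\E\|X\|$ \cite[Theorem 1.5]{BK}.
\item[(e)] If $F$ is log-concave and $0<\int F<\infty$, then $\mm(F*\gamma_s)\le\mm(F)$ for all $s>0$. This is \cite[Corollary 1.6]{CFL}; the even case is due to Nakamura and Tsuji \cite{NT}.
\end{itemize}

Let $q$ be the density of $T=\langle X,e\rangle$, where $e$ is any unit vector. By (a) and Chebyshev's inequality, each of the intervals $[1/8,3]$ and $[-3,-1/8]$ has probability at least $1/e-1/8-1/9$. Each therefore contains a point where $q\ge1/25$. By log-concavity,
\begin{equation}\label{marg}
q\le1\ \text{ on }\R,\qquad q\ge1/25\ \text{ on }[-1/8,1/8].
\end{equation}

Put $V_0=\min V$ and $K_0=\{V\le V_0+20n\}$. By (b) and Markov's inequality, $P(K_0)\ge19/20$. On the other hand, $T\ge1/4$ with probability at least $1/e-1/4>1/20$, for every $e$. Hence
\begin{equation}\label{ball}
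\tfrac14B_2^n\subset K_0 .
\end{equation}

\subsection{Regularization by the heat flow}

Set $s=n^{-1/2}$, $M=2n^{3/4}$ and $Y=X+\sqrt s\,Z$. Let $e^{-W}=p*\gamma_s$ be the density of $Y$.

\begin{lem}\label{entropy}
One has $h(Y)\le h(X)+Cn^{3/4}\log n$.
\end{lem}

\begin{proof}
Let $\|\cdot\|$ be the gauge of $K_0$. Jensen's inequality and (b) give $V(0)\le V_0+n$. If $\|x\|>a>1$, then convexity gives
$$20n<V(x/a)-V_0\le\frac{V(x)-V_0}a+n .$$
Thus $\|x\|\le1+(V(x)-V_0)/(19n)$, and so $\E\|X\|\le2$. By (d), the positive integer $J=\lceil\|Z\|\rceil$ satisfies $\E J\le C\log n$.

Condition on $J=j$, and put $a=j\sqrt s$. Then $Y/(1+a)$ is a convex combination of $X$ and $Z/j\in K_0$, the latter with weight $a/(1+a)$. As $V_0\le h(X)$, Gibbs' inequality yields
$$h(Y\mid J=j)\le n\log(1+a)+\E\big[V(Y/(1+a))\mid J=j\big]\le h(X)+21na .$$
The Shannon entropy of $J$ is at most $1+\log\E J$. Therefore
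$$h(Y)\le h(X)+21n\sqrt s\,\E J+1+\log\E J,$$
which proves the lemma.
\end{proof}

\begin{lem}\label{lip}
Let $F$ be log-concave, with $0<\int F<\infty$ and $\mm(F)=1$. There is a convex $M$-Lipschitz function $u$ such that $F*\gamma_s\le e^{-u}$ and $\int e^{-u^*}\ge(2\pi)^n/9$.
\end{lem}

\begin{proof}
The function $\psi=-\log(F*\gamma_s)$ is convex and $\nabla^2\psi\le I/s$. Hence $\psi^*(y)-s|y|^2/2$ is convex. As $e^{-\psi}$ is integrable, $\psi^*$ is finite near the origin. So $\int e^{-\psi^*(y)+\langle z,y\rangle}dy$ attains its minimum at some $z$, and by (e) the minimum is at least $(2\pi)^n$.

The probability measure $\nu$ proportional to $e^{-\psi^*(y)+\langle z,y\rangle}$ is centered. By strong log-concavity, $\int|y|^2d\nu\le n/s=M^2/4$. Together with (a), this gives
$$\nu\big(|y|\le M,\ \langle z,y\rangle\le0\big)\ge1/e-1/4>1/9 .$$
It follows that $\int_{|y|\le M}e^{-\psi^*}\ge(2\pi)^n/9$. Now take $u(x)=\sup_{|y|\le M}(\langle x,y\rangle-\psi^*(y))$.
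\end{proof}

Let
$$\beta=\frac{c_0\,\alpha}{n^{3/4}\log n},\qquad \kappa=\frac\beta2,$$
where $c_0$ is a small absolute constant; in particular $\beta\le\alpha$. The Poincar\'e constant of $Y$ is at most $s$ plus that of $X$. By (b), (c) and the Cauchy-Schwarz inequality, every $M$-Lipschitz function $w$ satisfies
\begin{equation}\label{conc}
\E e^{\beta(w-V)(X)}\le3e^{\beta(\E w(X)-h(X))},\qquad \E e^{\beta(W-w)(Y)}\le3e^{\beta(h(Y)-\E w(Y))}.
\end{equation}

\begin{prop}\label{moments}
{\rm(i)} Every integrable log-concave $F$ satisfies
$$\int F^\beta p^{1-\beta}\le C\big(e^{-\delta}\mm(F)\big)^\beta .$$

\noindent{\rm(ii)} There is a convex $M$-Lipschitz function $u$ with $\int e^{-u^*}\ge(2\pi)^n/9$ and $\E u(X)\le h(X)+\delta+C/\beta$.
\end{prop}

\begin{proof}
(i) We may assume that $\int F>0$ and $\mm(F)=1$. Take $u$ from Lemma \ref{lip}. By Jensen's inequality and (\ref{var}),
$$\E u(Y)\ge\E u(X)\ge h(X)+\delta-\log9 .$$
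H\"older's inequality, (\ref{conc}) and Lemma \ref{entropy} now give
$$\int F^\beta p^{1-\beta}\le\int(F*\gamma_s)^\beta(p*\gamma_s)^{1-\beta}\le\E e^{\beta(W-u)(Y)}\le Ce^{-\beta\delta}.$$

(ii) Apply Lemma \ref{lip} to $F_P$. By (\ref{opt}) and the data processing inequality for relative entropy,
$$\E u(X)\le\E u(Y)\le-\E\log(F_P*\gamma_s)(Y)\le h(Y)+\delta .$$
Lemma \ref{entropy} completes the proof.
\end{proof}

\subsection{Sections by hyperplanes}

Fix a unit vector $e$ and put $H=e^\perp$. Write $x=(x',t)\in H\times\R$ and $f_t=f(\cdot,t)$. For functions on $H$, polars and $\mm$ are taken in dimension $n-1$. The first lemma transfers estimates from $\R^n$ to individual sections.

\begin{lem}\label{transfer}
Let $\Theta:H\times[0,\infty)\to[0,\infty)$ be measurable and $1$-Lipschitz in its second variable, with $\Theta(x',0)=0$. Put $\Gamma(t)=\int_H\Theta(x',p_t(x'))\,dx'$. Then, for $|t|\le1/8$,
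$$\Gamma(t)\le19\sqrt n\,\Big(\int_{-1/8}^{1/8}\Gamma\Big)^{1/2}.$$
\end{lem}

\begin{proof}
Let $V_j(x)=\inf_z(V(z)+j|x-z|)$ for $j\ge1$. These functions are convex and Lipschitz, they are at least $V_0$, and they increase to $V$. By (\ref{ball}), at each point of differentiability and for $|z|\le1/4$,
$$\langle\nabla V_j(x),z-x\rangle\le V_j(z)-V_j(x)\le20n .$$
Taking $z=\pm e/4$ gives, for $|t|\le1/8$,
$$\tfrac18|\partial_tV_j|\le20n+\langle\nabla_{x'}V_j,x'\rangle .$$
Multiply by $e^{-V_j}$ and integrate by parts over $H$. For almost every such $t$, we obtain
$$\int_H|\partial_te^{-V_j}|\,dx'\le168n\int_He^{-V_j}dx'.$$
Integrate in $t$ and let $j\to\infty$, using the exponentially decaying majorant $e^{-V_1}$. Since $q\le1$, this gives
$$\int_H|p_t-p_{t'}|\le168n|t-t'|,\qquad t,t'\in[-1/8,1/8].$$
So $\Gamma$ is $168n$-Lipschitz on this interval, and $0\le\Gamma\le1$. Its integral over the interval is therefore at least $\Gamma(t)^2/(336n)$.
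\end{proof}

The second lemma is a Fubini-type inequality for $\mm$. Slicing a function and its polar in this way is in the spirit of \cite{MP, Le}.

\begin{lem}\label{slice}
Let $F$ be as in Lemma \ref{tilt}. There is a measurable $k\ge0$ on $\R$ with $\int k\le1$ and $\mm(F_t)\le k(t)\,\mm(F)$ for all $t$.
\end{lem}

\begin{proof}
Assume that $\mm(F)=1$. Then $F^\circ=(2\pi)^ng$, where $g$ is a centered probability density. Write
$$g(y',\tau)=\bar g(y')\,g_{y'}(\tau-a(y')),$$
where $\bar g$ is the marginal on $H$, $a(y')$ is the conditional mean, and $g_{y'}$ is a centered probability density on $\R$. Let $\xi$ have density $\bar g$. Then $\E\xi=0$ and $\E a(\xi)=0$. Put $k(t)=\E g_\xi^\circ(t)/(2\pi)$. The one-dimensional Blaschke-Santal\'o inequality gives $\int k\le1$.

By the definition of the polar,
$$(F_t)^\circ(y')\ge\sup_\tau F^\circ(y',\tau)e^{t\tau}=(2\pi)^n\,\bar g(y')\,e^{ta(y')}/g_{y'}^\circ(t).$$
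If $g_\xi^\circ(t)=0$ with positive probability, then $\mm(F_t)=0$. Otherwise the inequalities of Cauchy-Schwarz and Jensen give, for all $z\in H$,
$$\int_H(F_t)^\circ(y')\,e^{\langle z,y'\rangle}dy'\ge(2\pi)^n\,\frac{\big(\E e^{(\langle z,\xi\rangle+ta(\xi))/2}\big)^2}{\E g_\xi^\circ(t)}\ge\frac{(2\pi)^{n-1}}{k(t)} .$$
This is the required bound.
\end{proof}

\subsection{The inequality for large subsets}

\begin{prop}\label{core}
If $r\ge0$ and $0<\int r^\circ<\infty$, then
$$\int\min\{1,(r/p)^\alpha\}\,dP\le1-d+e^{-\delta+C\ee_n}\,\frac{(2\pi)^n}{\int r^\circ}.$$
\end{prop}

\begin{proof}
Take $F$ and $\theta=\sigma e$ from Lemma \ref{tilt}, with $\sigma\ge0$ and $|e|=1$. Use the coordinates $(x',t)$ attached to $e$, and let $T=\langle X,e\rangle$. Since $\beta\le\alpha$, the left hand side is at most $\int_\R I$, where
$$I(t)=\int_H\min\big\{p_t,\ (e^{\sigma t}F_t)^\beta p_t^{1-\beta}\big\}\,dx'\le q(t).$$

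Put $L=\delta-\log\mm(F)-C_1\ee_n$, and take $k$ from Lemma \ref{slice}. We claim that, for $C_1$ large enough,
\begin{align}
\int_{-\infty}^aI&\le e^{\beta(\sigma a-L)}&&\text{for all }a\in\R,\label{I1}\\
I(t)&\le\big(e^{\sigma t-L}k(t)\big)^\kappa&&\text{for }|t|\le1/8.\label{I2}
\end{align}
Inequality (\ref{I1}) follows from Proposition \ref{moments}(i).

For (\ref{I2}), fix $t$ and put $f=e^{\sigma t}F_t$, an integrable log-concave function on $H$. We may assume that $\int_Hf>0$. The function $(x',t')\mapsto f(x')1_{[-1,1]}(t')$ has polar $f^\circ(y')e^{-|\tau|}$, so its value under $\mm$ is $\pi\,\mm(f)$. Apply Proposition \ref{moments}(i) to this function, and then Lemma \ref{transfer} with $\Theta(x',a)=\min\{a,f(x')^\beta a^{1-\beta}\}$. The result is
$$I(t)\le C\sqrt n\,\big(e^{-\delta}\mm(f)\big)^\kappa .$$
Now $\mm(f)\le e^{\sigma t}k(t)\mm(F)$, and $\kappa\ee_n$ is a constant multiple of $\log n$. This proves (\ref{I2}).

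It suffices to show that $\int I\le1-d+e^{C/\beta-L}$. Put $D=125/\kappa$. We may assume that $L\ge D+\beta^{-1}\log200$, since otherwise the bound is trivial. Note that $P(T\ge0)\le1-d$. If $\sigma\le8D$, then (\ref{marg}) and (\ref{I1}) give
$$\int I\le P(T\ge1/8)+e^{\beta(D-L)}\le1-d .$$

Suppose that $\sigma>8D$, and let $a\le1/8$ satisfy $\sigma a\le L-\log\sigma$. By (\ref{I1}),
$$\int_{-\infty}^{-1/8}I\le e^{-\beta\sigma/8}\le\frac4{\kappa\sigma}.$$
If $a\ge-1/8$, then (\ref{I2}), H\"older's inequality and $\int k\le1$ give
$$\int_{-1/8}^aI\le e^{-\kappa L}\Big(\int_{-\infty}^ae^{\sigma t\kappa/(1-\kappa)}dt\Big)^{1-\kappa}\le\frac{e^{\kappa(\sigma a-L+\log\sigma)}}{\kappa\sigma}\le\frac1{\kappa\sigma}.$$
So for every such $a$,
\begin{equation}\label{I3}
\int I\le P(T\ge a)+\frac5{\kappa\sigma}.
\end{equation}

If $\sigma\le e^{L-D}$, take $a=D/\sigma$. By (\ref{marg}), $P(T\ge a)\le1-d-5/(\kappa\sigma)$, and therefore $\int I\le1-d$. If $\sigma>e^{L-D}$, take $a=-\sigma^{-1}\max\{0,\log\sigma-L\}$. Then $|a|\le e^{-L}$, and (\ref{I3}) gives
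$$\int I\le1-d+e^{-L}+5\kappa^{-1}e^{D-L}.$$
This is of the required form.
\end{proof}

\begin{thm}\label{sets}
There is an absolute constant $C$ with the following property. Let $P$ be a centered log-concave probability measure on $\R^n$, $n\ge2$, and let $0<\eta\le1/4$.

\noindent{\rm(i)} Every measurable set $A$ with $P(A)\ge1-d(P)+\eta$ satisfies
$$v(p1_A)\le\eta^{-1}e^{-\delta(P)+C\ee_n}.$$

\noindent{\rm(ii)} There is a set $A$ with $P(A)\ge1-d(P)+\eta$ and
$$v(p1_A)\ge\eta^{-1}e^{-\delta(P)-C\ee_n}.$$
If $P$ is uniform on a convex body, then $A$ can be chosen to be a convex subset of that body.
\end{thm}

\begin{proof}
Take $\alpha=1$.

(i) The set $A\cap\{p>0\}$ lies in no halfspace whose boundary passes through the origin. So the origin is interior to the convex hull of finitely many of its points, and $(p1_A)^\circ$ decays exponentially. Also $(p1_A)^\circ\ge p^\circ$, which has positive integral. Apply Proposition \ref{core} to $r=p1_A$.

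(ii) Take $u$ from Proposition \ref{moments}(ii), and put $L=\delta+C_2\ee_n$ with $C_2$ large.

First let $\eta>1/400$, and take $A=\{0<p\le e^{L-u}\}$. By (\ref{conc}) and Markov's inequality, $P(A)\ge9/10$. This is at least $1-d+\eta$, because $d\ge1/e$. Since $\int(p1_A)^\circ\ge e^{-L}(2\pi)^n/9$, the claim follows.

Now let $\eta\le1/400$, and put $\rho=50\eta\le1/8$. Choose $e$ such that $T=\langle X,e\rangle$ satisfies $P(T\ge0)=1-d$. By (\ref{marg}),
$$P(T\ge-\rho)\ge1-d+2\eta .$$
Define $f(x')=e^{-u(x',0)}$ on $H$. We have $f^\circ(y')\ge e^{-u^*(y',\tau)}$ for every $\tau$, and $u^*(y',\tau)=\infty$ for $|\tau|>M$. Hence
$$\int_Hf^\circ\ge\frac{(2\pi)^n}{18M}.$$

The function $w(x',t)=u(x',0)$ is $M$-Lipschitz, and $\E w(X)\le\E u(X)+M$. By (\ref{conc}) and Markov's inequality, for every $a\in\R$,
\begin{equation}\label{tail}
\int_{\R^n}\big(p(x',t)-e^af(x')\big)_+\,dx'dt\le P(w-V>a)\le Ce^{\beta(\delta-a)}.
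\end{equation}
Lemma \ref{transfer} then gives
\begin{equation}\label{tail2}
\int_H(p_t-e^af)_+\le C\sqrt n\,e^{\kappa(\delta-a)},\qquad|t|\le1/8 .
\end{equation}

Consider the log-concave function
$$\bar r(x',t)=e^{L+t/\rho}f(x')\,1_{\{t\ge-\rho\}} .$$
Use (\ref{tail2}) with $a=L+t/\rho$ for $-\rho\le t\le1/8$, and use (\ref{tail}) with $a=L+1/(8\rho)$ for $t>1/8$. This gives
\begin{align*}
\int_{\{t\ge-\rho\}}(p-\bar r)_+&\le C\sqrt n\int_{-\rho}^\infty e^{\kappa(\delta-L-t/\rho)}dt+Ce^{\beta(\delta-L)}e^{-\beta/(8\rho)}\\
&\le C\sqrt n\,\beta^{-1}e^{\kappa(\delta-L)}\rho\le\eta/2 ,
\end{align*}
provided that $C_2$ is large enough. Let $A=\{0<p\le2\bar r\}$. Outside $A$ we have $p\le2(p-\bar r)_+$, and therefore $P(A)\ge1-d+\eta$.

The polar of $e^{t/\rho}1_{\{t\ge-\rho\}}$ is $e^{1+\rho\tau}1_{\{\tau\le-1/\rho\}}$, whose integral is $1/\rho$. Consequently,
$$\int(p1_A)^\circ\ge\frac12\int\bar r^\circ\ge\frac{(2\pi)^ne^{-L}}{36M\rho}.$$
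Since $P(A)\ge1/2$, the lower bound for $v(p1_A)$ follows. If $P$ is uniform on a convex body, then in both cases $A$ is the intersection of that body with a superlevel set of a log-concave function.
\end{proof}

\section{The optimization problem for log-concave measures}

\subsection{A formula for the affine and geominimal surface areas}

\begin{thm}\label{main}
Assume that $\phi(0)<\infty$, and that $\phi(0)-\phi(t)\le bt^\alpha$ on $(0,1]$ for some $b>0$ and $\alpha\in(0,1]$. There is a constant $C_\phi$, depending only on $\phi$, such that every centered log-concave probability measure $P$ on $\R^n$, $n\ge2$, satisfies $\Om(P)=\Gm(P)$ and
$$e^{-\delta(P)-C_\phi\ee_n}\le\La(d(P))-\Om(P)\le e^{-\delta(P)+C_\phi\ee_n},\qquad \ee_n=n^{3/4}\log^2n .$$
\end{thm}

\begin{proof}
Since $P$ is centered, $v(p)\le1$. The equality thus follows from Theorem \ref{equal}. Write $d=d(P)$ and $\delta=\delta(P)$.

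Take $\eta=e^{-\delta-C\ee_n}$, with $C$ at least the constant of Theorem \ref{sets} and so large that $\eta\le1/4$. Part (ii) of that theorem gives a set $A$ with $P(A)\ge1-d+\eta$ and $v(p1_A)\ge1$. By Lemma \ref{relax} and (\ref{slope}),
$$\Om(P)\le\La(d-\eta)\le\La(d)-b_1\eta .$$
This proves the left inequality.

For the right inequality, choose $N\ge1$ with $N^\alpha\ge b/b_1$. For all $t\ge0$,
$$\Delta(0)-\Delta(t)\le\Delta(0)\min\{1,(Nt)^\alpha\}.$$
Let $r\in\cR$, so that $\int(Nr)^\circ=(2\pi)^n/N$. By (\ref{tangent}) and Proposition \ref{core},
$$\La(d)-D_\phi(r,P)\le\Delta(0)\Big(\int\min\{1,(Nr/p)^\alpha\}\,dP-(1-d)\Big)\le b_2Ne^{-\delta+C\ee_n}.$$
Taking the supremum over $r$ completes the proof.
\end{proof}

\subsection{Special cases and applications}

Let $P_1$ be a centered log-concave probability measure on a fixed Euclidean space. Uniqueness of $\varphi$ gives $\delta(P_1^{\otimes k})=k\,\delta(P_1)$. If $\delta(P_1)=0$, then (\ref{opt}) forces $F_{P_1}$ to be the density of $P_1$. The equality case of the Blaschke-Santal\'o inequality \cite{AKM} then shows that $P_1$ is Gaussian. So for non-Gaussian $P_1$, and $\phi$ as in Theorem \ref{main},
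$$\lim_{k\to\infty}\Big(\La\big(d(P_1^{\otimes k})\big)-\Om(P_1^{\otimes k})\Big)^{1/k}=e^{-\delta(P_1)}<1 .$$
The rate does not depend on $\phi$. If $P_1$ is also symmetric, then $\Om(P_1^{\otimes k})$ converges to the universal upper bound $(\phi(0)+\phi(2))/2$.

Let $P$ be uniform on $[-1,1]^n$. Then $\nu_P$ is the product of $n$ logistic laws \cite{CK}, each of entropy $2$. Thus $\delta(P)=n\log(\pi/e)$. For $\phi(t)=-\sqrt t$, which corresponds to the Bhattacharyya coefficient, Theorem \ref{main} reads
$$\sup_{r\in\cR}\int\sqrt{rp}=\frac1{\sqrt2}+\Big(\frac e\pi\Big)^{n+o(n)}.$$

Let $P$ be the product of $n$ centered exponential laws. Then $d(P)=1/e$, and $\varphi(y)=\sum_i(e^{y_i}-y_i)$ up to translation. Hence $h(P)=n$ and $h(\nu_P)=n(1+\gamma_E)$, where $\gamma_E$ is Euler's constant. Therefore
$$\sup_{r\in\cR}\int\sqrt{rp}=\sqrt{1-\frac1e}+\Big(\frac{e^{1+\gamma_E}}{2\pi}\Big)^{n+o(n)}.$$

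Finally, let $P$ be uniform on a centered convex body $K$. For convex $A\subset K$ we have $v(p1_A)=n!\,|A||A^\circ|/(2\pi)^n$, and $n!\,|B_2^n|^2/(2\pi)^n$ is of order $n^{-1/2}$. For $0<\eta\le1/4$, Theorem \ref{sets} becomes
$$\sup\big\{|A||A^\circ|:\ A\subset K\text{ convex},\ |A|\ge(1-d(P)+\eta)|K|\big\}=\frac{|B_2^n|^2}\eta\,e^{-\delta(P)+O(\ee_n)} .$$
Every halfspace containing the origin holds at least a fraction $\eta$ of such a set $A$. So (\ref{mw}) applies, but it gives the upper bound without the exponential factor.

For example, among convex subsets of the cube with at least $51\%$ of its volume, the largest value of $n!\,|A||A^\circ|$ is $(2e)^{n+o(n)}$. The value for the cube itself is $4^n$, and that for the ball is $(2\pi)^{n+o(n)}$. Likewise, the smallest fraction of the cube that must be removed to leave a convex set with $|A||A^\circ|>|B_2^n|^2$ is $1/2-(e/\pi)^{n+o(n)}$.

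\section{Closing Remarks}

The dependence on depth comes from the class $\cR$, which constrains the volume product of a competitor but not its barycenter. A competitor can therefore enlarge its polar by discarding a halfspace, at a cost that stays bounded when $\phi(0)<\infty$. Theorems \ref{uniform} and \ref{main} show that, for the measures they cover, no competitor does much better once $n$, respectively $\delta(P)/\ee_n$, is large. The small remaining gain comes from moving the cut past the origin. Its exponent is the value of the same optimization problem for the Kullback-Leibler divergence.

Theorem \ref{main} does not identify the correction when $\delta(P)=O(\ee_n)$, and in particular near the Gaussian measures. The error $\ee_n$ comes from balancing the entropy increase in Lemma \ref{entropy} against the Lipschitz constant in Lemma \ref{lip}, and we do not claim that it is optimal.

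\end{document}
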